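# The Price of a Stable Perturbation: Stability–Stationarity Frontiers for Sharpness-Aware Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharpness-aware optimizer must make the gradient small while keeping its perturbation aligned with that gradient. Zhai, Yan and Zhang measure alignment by a directional linearization gap. They bound its average by $O(T^{-3/4})$ for MuSAM, which uses two gradients per minibatch, and by $O(T^{-1})$ for MoMuSAM, which uses one. We determine how far these bounds can be improved under the same assumptions. Let $S$ be the average gradient norm and $G$ the average gap per unit radius. For small radii, the optimal tradeoff over all one-gradient methods is $G\asymp (TS^3)^{-1}+T^{-1/2}$. If the gap must stay below $G$ in every round away from the initial point, the optimal horizon is $T\asymp S^{-5/2}G^{-3/2}$ up to logarithms. A second gradient on each minibatch gives the optimal $G\asymp T^{-1/2}$ at every level of stationarity that one gradient can reach. At the radius and stationarity rate of Zhai et al., both of their methods have gap $\Theta(T^{-1})$, no one-gradient method does better, and the best two-gradient method has gap $\Theta(T^{-5/4})$.

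## 1 Introduction

Sharpness-Aware Minimization (SAM) evaluates the gradient after a short step uphill [2]. One line of work makes this step cheaper by taking its direction from the momentum [3]. Another makes it more reliable by averaging out minibatch noise [4]. Zhai, Yan and Zhang [1] combine the two for Muon [5]. Their one-gradient method, MoMuSAM, has the same $O(T^{-1/4})$ stationarity guarantee as their two-gradient method, MuSAM, and a smaller certified linearization gap.

These are upper bounds, and they leave open how the two goals interact. An optimizer can learn the uphill direction by standing still, but it must move to reduce the gradient. This leads to the following question.

> **How accurately can an optimizer point uphill while it converges at a given rate, and what does a second gradient on the same minibatch add?**

We answer it with matching upper and lower bounds. The main difficulty is that a lower bound on the number of samples does not bound the gap. An unknown gradient component of size $a$ contributes only about $a^2/\|\nabla f\|$ to the gap, so a method may try to do its learning where the gradient is large. We build an objective that forces the learning to happen where the gradient is small.

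Our contributions are as follows, with problem constants suppressed.

- **Average stability.** For one-gradient methods, the optimal gap is $G\asymp(TS^3)^{-1}+T^{-1/2}$ throughout the feasible range $S\gtrsim T^{-1/4}$. The lower bound covers all adaptive randomized methods.
- **Stability in every round.** Keeping the gap below $G$ throughout training takes $\widetilde\Theta(S^{-5/2}G^{-3/2})$ rounds.
- **The second gradient.** Two gradients per minibatch attain $G\asymp T^{-1/2}$ for all $S\gtrsim T^{-1/4}$. Further evaluations of the minibatch cannot improve this.
- **MuSAM and MoMuSAM.** Their worst-case gaps have the same order, which is also attained by using no perturbation.

## 2 Preliminaries

### 2.1 Problem Formulation

We minimize $f(W)=\mathbb E_\xi\,\ell(W;\xi)$ over $W\in\mathbb R^{m\times r}$, with $m\ge r$, starting from $W_0=0$.

**Notation.** The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. We set $\mathsf n(V)=V/\|V\|$ and $\mathsf n(0)=0$. The letters $c,C$ denote positive universal constants that may change from line to line.

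**Assumption 2.1** (the setting of [1]). We have $f(0)-\inf f\le\Delta$. Almost every sample satisfies
$$\|\nabla\ell(X;\xi)-\nabla\ell(Y;\xi)\|_*\le L\|X-Y\|_{\rm op}\quad\text{for all }X,Y.$$
The stochastic gradient is unbiased, and $\mathbb E\|\nabla\ell(X;\xi)-\nabla f(X)\|^2\le\sigma^2$.

We treat a minibatch as one sample. An *instance* is any problem satisfying Assumption 2.1 with the given $r,L,\Delta,\sigma$. The number of rows $m$ is unrestricted, as in the bounds of [1].

### 2.2 Methods and Stability

In round $t$, a **one-gradient method** uses its history and a random seed to choose an iterate $W_{t-1}$ and a direction $U_t$ with $\|U_t\|\le1$. It then receives $\nabla\ell(X_t;\xi_t)$, where $X_t=W_{t-1}+\rho U_t$ and $\xi_t$ is fresh. Its memory and step lengths are unrestricted. MoMuSAM is such a method.

A **two-gradient method** may evaluate $\xi_t$ at one more point, before or after choosing $U_t$. MuSAM is such a method.

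**Definition 2.2** (gap and stationarity). Let
$$\gamma_t=\|\nabla f(W_{t-1})\|-\langle\nabla f(W_{t-1}),U_t\rangle,$$
$$\mathcal G_T=\frac1T\sum_{t=1}^T\gamma_t,\qquad \mathcal S_T=\frac1T\sum_{t=1}^T\|\nabla f(W_{t-1})\|_*.$$
The linearization gap of [1, Definition 4.5] is $\mathcal E_t=\rho\gamma_t$. Dividing by $\rho$ removes the decay that comes only from shrinking the radius.

**Definition 2.3** (steady methods). A method is *$(S,G)$-steady* if, on every instance, the following holds with probability at least $2/3$: $\mathcal S_T\le S$, and $\gamma_t\le G$ in every round with $W_{t-1}\ne W_0$.

Throughout, we assume $0<S\le c_0\min\{\sigma,\Delta L/\sigma\}$ for a small universal constant $c_0$. In particular, $S^2\le c_0^2\Delta L$.

## 3 Algorithm Design

The upper bounds combine Muon's polar step with standard estimators. To **hold** an iterate means to keep it fixed and set $U_t=\mathsf n(M)$, where $M$ is the mean of the gradients received since the hold began. In the first round of a hold, $U_t=0$.

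### 3.1 One Gradient per Minibatch

**Algorithm 1** (average stability). Set $s=S/12$, $\eta=s/L$, $b=\lceil r\sigma^2/s^2\rceil$ and $K=\lceil\Delta L/s^2\rceil$.

1. Draw $\kappa$ uniformly from $\{0,\dots,K-1\}$.
2. Repeat $\kappa$ times: hold for $b$ rounds, then set $W\leftarrow W-\eta\,\mathrm{Polar}(M)$.
3. Hold for all remaining rounds.

Algorithm 1 relearns its direction after each step. The next method takes steps short enough for the old direction to remain accurate.

**Algorithm 2** (stability in every round). Set $\Lambda=\log(\Delta L\sigma^2/G^4)$, $\delta=\frac1{100}(GS/\sqrt r)^{1/2}$, $\eta=\delta/L$ and $b=\lceil C\sigma^2\Lambda/\delta^2\rceil$. Start with $U=0$ and repeat:

1. Keep $W,U$ fixed for $b$ rounds. Let $M$ be the median-of-means estimate from these gradients.
2. If $\|M\|_*\le S/4$, keep $W,U$ for all remaining rounds.
3. Otherwise, set $W\leftarrow W-\eta\,\mathrm{Polar}(M)$ and $U\leftarrow\mathsf n(M)$.

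### 3.2 Two Gradients per Minibatch

We spend the second gradient on the momentum correction of Cutkosky and Orabona [6].

**Algorithm 3.** Set $s=S/88$, $b=\lceil r\sigma^2/s^2\rceil$, $\eta=\sigma/(Lb)$, $K=\lceil\Delta/(\eta s)\rceil$ and $a_t=1/\min\{t,b\}$. Let $M_0=X_0=0$, and draw $\kappa$ uniformly from $\{0,\dots,K-1\}$. For $t\le\kappa$, use $U_t=\mathsf n(M_{t-1})$ and
$$M_t=\nabla\ell(X_t;\xi_t)+(1-a_t)\big(M_{t-1}-\nabla\ell(X_{t-1};\xi_t)\big),\qquad W_t=W_{t-1}-\eta\,\mathrm{Polar}(M_t).$$
Then hold for all remaining rounds.

## 4 Theoretical Analysis

We first treat one-gradient methods, on average and then in every round. We then quantify the second gradient. The proofs are in Appendix B.

**Theorem 4.1** (average frontier). *Suppose $L\rho\le\sigma/\sqrt T$.*

*(i) If a one-gradient method has $\mathbb E\mathcal S_T\le S$ on every instance, then $T\ge c\Delta L\sigma^2/S^4$, and on some instance*
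$$\mathbb E\mathcal G_T\ge c\left(\frac{\Delta L\sigma^2}{TS^3}+\frac\sigma{\sqrt T}\right).$$

*(ii) If $T\ge Cr\Delta L\sigma^2/S^4$, then on every instance Algorithm 1 has $\mathbb E\mathcal S_T\le S$ and*
$$\mathbb E\mathcal G_T\le C\left(\frac{\sqrt r\,\Delta L\sigma^2}{TS^3}+\frac\sigma{\sqrt T}\right).$$

**Theorem 4.2** (steady frontier). *Suppose $0<G\le S/\sqrt r$ and $L\rho\le G/100$. Let*
$$T_\star=\frac{\Delta L\sigma^2}{S^{5/2}G^{3/2}},\qquad \Lambda=\log\frac{\Delta L\sigma^2}{G^4}.$$

*(i) Every $(S,G)$-steady one-gradient method has $T\ge cT_\star/\Lambda^3$.*

*(ii) Algorithm 2 is $(S,G)$-steady when $T\ge Cr^{3/4}\Lambda T_\star$.*

**Remark 4.3** (the cost of alignment). Any direction satisfies $\mathcal G_T\le2\mathcal S_T$. Write $G=\nu S$, so that $\nu$ measures the gain over this trivial bound. Above the $T^{-1/2}$ floor, achieving the gain on average multiplies the usual $S^{-4}$ horizon by $\nu^{-1}$. Achieving it in every round multiplies the horizon by $\nu^{-3/2}$, up to logarithms.

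**Theorem 4.4** (two gradients).

*(i) If $T\ge\sigma^4/(\Delta L)^2$, every method has $\mathbb E\mathcal G_T\ge\sigma/(16\sqrt T)$ on some instance. This holds even if the method sees each entire function $\ell(\cdot;\xi_t)$.*

*(ii) Suppose $T\ge Cr\Delta L\sigma/S^3$ and $L\rho\le\min\{\sigma/\sqrt T,\,cS^2/(r\sigma)\}$. Then on every instance Algorithm 3 has $\mathbb E\mathcal S_T\le S$ and*
$$\mathbb E\mathcal G_T\le C\left(\frac{\sqrt r\,\Delta L\sigma}{TS^2}+\frac\sigma{\sqrt T}\right).$$

**Corollary 4.5** (the schedule of [1]). *Fix $r,L,\Delta,\sigma$ and let $\rho=T^{-3/4}$. Run MuSAM and MoMuSAM with $\eta=T^{-3/4}$ and momentum $1-T^{-1/2}$. Among methods with stationarity $O(T^{-1/4})$, the worst-case values of $\frac1T\sum_t\mathbb E\mathcal E_t$ are as follows.*

| Method | Gradients per round | Bound in [1] | Exact order |
|---|---|---|---|
| MuSAM | 2 | $O(T^{-3/4})$ | $\Theta(T^{-1})$ |
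| MoMuSAM | 1 | $O(T^{-1})$ | $\Theta(T^{-1})$ |
| Best one-gradient method | 1 | – | $\Theta(T^{-1})$ |
| Best two-gradient method | 2 | – | $\Theta(T^{-5/4})$ |

**Remark 4.6** (reading the comparison). The bounds of [1, Theorem 4.6] are valid, but they do not separate the two algorithms. MoMuSAM is optimal in its class because, at this stationarity rate, no one-gradient rule beats $U_t=0$ by more than a constant factor in the worst case. The separation between the two classes favors two gradients.

## 5 Conclusion

We determined the stability–stationarity frontier for one-gradient methods, up to constants on average and up to logarithms in every round. Within that range of stationarity, a second gradient on each minibatch removes the average tradeoff.

These statements concern fixed $r$ and small radii, including the radius of [1]. The sharp dependence on $r$ remains open, as does the two-gradient frontier for $S\ll T^{-1/4}$. Our results concern the linearization gap and make no claim about generalization.

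## Appendix A: Related Works

**Sharpness-aware optimization.** Stability of stochastic linearization was studied for VaSSO [4]. The directional version used here comes from [1]. Other combinations of SAM and Muon appear in [7, 8], and [9] studies stationarity floors caused by the radius. We know of no earlier lower bound relating the directional gap to the convergence rate.

**Oracle lower bounds.** Arjevani et al. [10] prove an $\Omega(S^{-4})$ sample bound under bounded variance and an $\Omega(S^{-3})$ bound under mean-squared smoothness. Their $S^{-4}$ instance does not satisfy the sample-wise smoothness of Assumption 2.1. Drori and Shamir [11] prove lower bounds for SGD. For finite sums with individually smooth components, see [12] and the construction of Peng et al. used there. These results count samples and do not measure alignment.

**Borrowed tools.** Our instance starts from a chain in the style of Carmon et al. [13]. Bounding overlap with a hidden direction through likelihood-ratio moments follows an idea of [14]. Random stopping is from [15], and variance-reduced Muon is analyzed in [16]. Median-of-means estimation goes back to Nemirovski and Yudin; see [17]. The ingredients specific to the gap are the local key directions of Section B.4 and the speed limit of Section B.7.

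## Appendix B: Proof

### B.1 Useful lemmas

**Lemma B.1** (gap bounds). *For $g\ne0$ and any $V$,*
$$\|g\|-\langle g,\mathsf n(V)\rangle\le2\min\{\|g\|,\ \|V-g\|,\ \|V-g\|^2/\|g\|\}.\tag{1}$$
*If $\|U\|\le1$ and $P$ is an orthogonal projection with $PU=U$, then*
$$\|g\|-\langle g,U\rangle\ge\frac{\|(I-P)g\|^2}{2\|g\|}.\tag{2}$$

*Proof.* The case $V=0$ is immediate. Otherwise the left side of (1) equals $\frac12\|g\|\,\|\mathsf n(g)-\mathsf n(V)\|^2$, and $\|\mathsf n(g)-\mathsf n(V)\|\le2\min\{1,\|V-g\|/\|g\|\}$. The left side of (2) is at least
$$\|g\|-\|Pg\|=\frac{\|(I-P)g\|^2}{\|g\|+\|Pg\|}.\qquad\blacksquare$$

**Lemma B.2** (polar descent, as in [1]). *With $g=\nabla f(W)$,*
$$f(W-\eta\,\mathrm{Polar}(M))\le f(W)-\eta\|g\|_*+2\eta\|M-g\|_*+L\eta^2/2.$$

*Proof.* Combine smoothness with $\langle g,\mathrm{Polar}(M)\rangle\ge\|M\|_*-\|M-g\|_*\ge\|g\|_*-2\|M-g\|_*$. ∎

**Lemma B.3** (holding). *A hold of length $j$ at a point with gradient $g$ has expected total gap at most $\|g\|+4\sigma\sqrt j+2L\rho j$.*

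*Proof.* After $i$ rounds, $M-g$ is a martingale average with expected norm at most $\sigma/\sqrt i$, plus a term of nuclear norm at most $L\rho$. Sum the middle bound in (1). The first round contributes $\|g\|$. ∎

### B.2 Theoretical analysis for Algorithms 1–3

**Proof of Theorem 4.1(ii).** The hypothesis gives $T\ge bK$, so $L\rho\le\sigma/\sqrt b\le s$. Let $g_0,\dots,g_{K-1}$ be the gradients at the successive iterates of a run that does not stop at $\kappa$. Summing Lemma B.2 gives
$$\frac1K\sum_{k<K}\mathbb E\|g_k\|_*\le\frac\Delta{\eta K}+2\Big(\frac{\sqrt r\sigma}{\sqrt b}+L\rho\Big)+\frac{L\eta}2\le6s.$$
Since $\kappa$ is independent of this run, $\mathbb E\mathcal S_T\le6sbK/T+6s\le S$. By Lemma B.3,
$$T\,\mathbb E\mathcal G_T\le6sK+4\sigma K\sqrt b+6\sigma\sqrt T.$$
Substituting $b$ and $K$ finishes the proof. ∎

**Proof of Theorem 4.2(ii).** We use the following median-of-means guarantee [17]. For $\delta\le\sigma$ and $p\le1/2$, from $C\sigma^2\delta^{-2}\log(1/p)$ i.i.d. vectors of variance at most $\sigma^2$, one can estimate their mean within $\delta$ with probability at least $1-p$.

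Note that $G/100\le\delta\le S/(100\sqrt r)$. With probability at least $2/3$, the first $\lceil10\Delta L/(\delta S)\rceil+1$ estimates are all accurate. Work on this event. Let $g_k$ be the gradient at the $k$th iterate and $M_k$ its estimate. Then $\|M_k-g_k\|\le\delta+L\rho\le2\delta$, so $\|M_k-g_k\|_*\le S/50$.

If the method steps, then $\|g_k\|_*\ge S/5$, and Lemma B.2 shows that $f$ decreases by at least $\eta\|g_k\|_*/2$. The norms $\|g_k\|_*$ at the stepping iterates therefore sum to at most $2\Delta/\eta$. In particular, there are at most $10\Delta L/(\delta S)$ steps. At the final iterate, $\|g_k\|_*\le S/2$. Hence, for the stated $T$,
$$\mathcal S_T\le\frac{2b\Delta}{\eta T}+\frac S2\le S.$$

After a step, $\|M_k-g_{k+1}\|\le3\delta$ and $\|g_{k+1}\|\ge S/(4\sqrt r)-3\delta\ge S/(5\sqrt r)$. The last bound in (1) shows that every round at the new iterate has gap at most $90\sqrt r\,\delta^2/S\le G$. ∎

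**Proof of Theorem 4.4(ii).** The hypotheses give $\rho\le\eta$ and $b\le K\le T$. Consider a run that does not stop at $\kappa$, and let $e_t=\mathbb E\|M_t-\nabla f(X_t)\|^2$. Since $\|X_t-X_{t-1}\|_{\rm op}\le3\eta$, unbiasedness and sample-wise smoothness give
$$e_t\le(1-a_t)^2e_{t-1}+2a_t^2\sigma^2+18L^2\eta^2\le(1-a_t)^2e_{t-1}+20a_t^2\sigma^2.$$
By induction, $e_t\le20\sigma^2a_t$. Thus $M_t$ has expected distance at most $7\sigma\sqrt{a_t}$ from each of $\nabla f(W_{t-1})$ and $\nabla f(W_t)$. Also $\sum_{t\le K}\sqrt{a_t}\le3K/\sqrt b$.

Lemma B.2 now gives $K^{-1}\sum_{t<K}\mathbb E\|\nabla f(W_t)\|_*\le44s$, so $\mathbb E\mathcal S_T\le88s=S$. By (1), Lemma B.3 and $\|\nabla f(0)\|\le\sqrt{2\Delta L}$,
$$T\,\mathbb E\mathcal G_T\le\sqrt{2\Delta L}+42\sigma K/\sqrt b+44s+6\sigma\sqrt T.$$
Each of the first three terms is at most $C\sqrt r\Delta L\sigma/S^2$. ∎

### B.3 Learning a hidden direction

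Our hard losses depend only on the first column of $W$. Their gradients have rank at most one, and Euclidean $L$-smoothness in that column implies the smoothness in Assumption 2.1. We may therefore work in $\mathbb R^d$, with $d=m$.

In Sections B.3, B.4, B.6 and B.7, the sample loss is the objective plus $\langle\xi,x\rangle$, where $\xi\sim\mathcal N(0,\sigma^2I/d)$. Each sample is then exactly as smooth as the objective.

Let $q_1,\dots,q_n$ be a uniformly random orthonormal frame, and suppose
$$f(x)=\Phi(\|x\|^2,\langle q_1,x\rangle,\dots,\langle q_n,x\rangle)$$
for a fixed smooth $\Phi$. Let $c_i(x)$ be the partial derivative of $\Phi$ in the argument $\langle q_i,x\rangle$. Define the *energy* of $q_i$ by
$$E_i(t)=\sigma^{-2}\sum_{s\le t}c_i(X_s)^2.$$
Let $P_{i,t}$ be the projection onto the span of $W_{t-1}$, $U_t$ and all $q_j$ with $j\ne i$.

**Lemma B.4** (overlap requires energy). *Suppose a one-gradient method always has $\|\nabla f(X_t)\|\le A$, where $A\ge\sigma$ does not depend on $d$. For each $\tau>0$, the probability that*
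$$\|P_{i,t}q_i\|^2\le8E_i(t-1)+\tau\qquad\text{for all }i\le n,\ t\le T\tag{3}$$
*tends to one as $d\to\infty$, uniformly over such methods.*

*Proof.* Fix $i$, and let $\mathbb P$ be the joint law of the frame, the seed and the replies. Define $\mathbb Q$ by keeping the same frame and method, but drawing reply $t$ from
$$\mathcal N\big(0,\ A^2P_{i,t}+(\sigma^2/d)(I-P_{i,t})\big).$$
Under $\mathbb Q$, given the seed, the replies and the other frame vectors, $q_i$ is uniform on the unit sphere of a subspace of dimension $d-n+1$. The quantity $o_t=\|P_{i,t}q_i\|^2$ is its squared projection onto at most two dimensions. For large $d$ and $u\in[0,1]$,
$$\mathbb Q(o_t>u)\le(1-u)^{(d-n-1)/2}\le e^{-du/4}.$$
Let $\mathcal L_t=d\mathbb P/d\mathbb Q$ after $t$ replies. The tail bound gives
$$\mathbb E_{\mathbb P}[e^{do_t/8}/\mathcal L_{t-1}]=\mathbb E_{\mathbb Q}\,e^{do_t/8}\le2.\tag{4}$$

Next we bound $\int p^2/q$, where $p,q$ are the conditional densities of reply $t$ under $\mathbb P,\mathbb Q$. The range of $P_{i,t}$ contains $X_t$, so
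$$(I-P_{i,t})\nabla f(X_t)=c_i(X_t)(I-P_{i,t})q_i.$$
The orthogonal complement therefore contributes a factor of at most $\exp(dc_i(X_t)^2/\sigma^2)$.

Put $\varsigma=\sigma/\sqrt d$. Each of the at most $n+1$ coordinates in the range, with mean $\mu$ under $p$, contributes
$$\frac{A^2}{\varsigma\sqrt{2A^2-\varsigma^2}}\exp\Big(\frac{\mu^2}{2A^2-\varsigma^2}\Big)\le\frac A\varsigma e^{\mu^2/A^2}.$$
With $\beta_d=1+(n+1)\log(A/\varsigma)$, iterated conditioning gives
$$\mathbb E_{\mathbb P}[\mathcal L_{t-1}e^{-dE_i(t-1)}]\le e^{T\beta_d}.\tag{5}$$
Apply Cauchy–Schwarz to (4) and (5), and then Markov's inequality:
$$\mathbb P\big(o_t>8E_i(t-1)+\tau\big)\le\sqrt2\,e^{T\beta_d/2-d\tau/16}.$$
Since $\beta_d=O(\log d)$, a union bound over $i,t$ finishes the proof. ∎

### B.4 A chain with local keys

The objective has $N$ stations. The exit direction $v_k$ of station $k$ stays hidden until the method learns a key direction $y_k$. That key affects the objective only near station $k$, where the gradient is small.

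Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\iota$ with compactly supported derivative and $\iota(z)=z$ on $[-2,2]$. Set
$$\psi(z)=\Gamma(z-1),\qquad\omega(z)=\Gamma(2|z|-1),\qquad\alpha=4+4\|\Gamma'\|_\infty.$$
Let $R\ge1$ be a constant chosen below, and let $D=10R$. Define $\varphi\ge0$ by $\varphi(-\infty)=0$ and
$$\varphi'(z)=\big[4\Gamma(z+3)+(D-4)\Gamma(z-1)\big]\big(1-\Gamma(z-D)\big).$$
This function is bounded and satisfies
$$\begin{aligned}
&\varphi(z)=\varphi(0)+4z&&\text{for }|z|\le1,\\
&z-\varphi'(z)\le-2&&\text{for }z<2,\\
&|z-\varphi'(z)|\ge|z-D|&&\text{for }z\ge2.
\end{aligned}\tag{6}$$

Take orthonormal vectors $v_1,y_1,\dots,v_N,y_N$. Write $z_k=\langle v_k,x\rangle$, $\zeta_k=\langle y_k,x\rangle$ and $z_0=2$. The stations are $p_k=D\sum_{i<k}v_i$, and the balls $B(p_k,4R)$ are disjoint. Define
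$$\chi_k(x)=1-\Gamma\big(\|x-p_k\|^2/R^2-1\big),\qquad H_k(x)=4z_k\psi(z_{k-1})\Big(1-\Gamma\Big(\sum_{i\ge k}\omega(z_i)\Big)\Big).$$
Finally, let $F=F_0+F_1$, where
$$F_0=\tfrac12\|x\|^2-\sum_{k=1}^N\psi(z_{k-1})\varphi(z_k),\qquad F_1=\sum_{k=1}^N\Big[\big(1-\chi_k\psi(\zeta_k)\big)H_k-\alpha\chi_k\iota(\zeta_k)\Big].$$
Expanding $\|x-p_k\|^2$ expresses $F$ as a function of $\|x\|^2,z,\zeta$. We write $\partial_{z_i}$ and $\partial_{\zeta_i}$ for partial derivatives in this representation, with $\|x\|^2$ held fixed.

**Lemma B.5** (geometry). *For a suitable universal $R$:*

*(a) $\|\nabla^2F\|_{\rm op}\le C$, $F(0)-\inf F\le CN$, and $\|\nabla F(x)-x\|\le C\sqrt N$.*

*(b) $\|\nabla F\|\le C$ on each $B(p_k,4R)$.*

*(c) If $z_N<2$, then $\|\nabla F(x)\|\ge1$.*

*(d) If $|z_i|\le1/2$ for all $i\ge k$ and $\chi_k\psi(\zeta_k)=0$, then $\partial_{z_i}F=0$ for all $i\ge k$.*

*(e) If $\chi_k=0$ or $|\zeta_k|\le1$, then $\partial_{\zeta_k}F=-\alpha\chi_k$.*

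*Proof.* The function $H_k$ and its derivatives vanish outside
$$\Omega_k=\{z_{k-1}>1,\ |z_i|<1\text{ for all }i\ge k\},$$
and these sets are disjoint. We have $|H_k|\le4$. Since $\omega\ge0$, we also have $\sum_i\omega'(z_i)^2\le2\|\omega''\|_\infty\sum_i\omega(z_i)$. Hence the first two derivatives of $H_k$ are bounded independently of $N$ and $R$.

At any point, at most one $H_k$ and one $\chi_k$ are active. So there is a constant $C_0$, independent of $R$, that bounds $F_1$ and its first two derivatives. We may also assume that the terms of $\nabla F_1$ containing some $\nabla\chi_k$ have total norm at most $C_0/R$. Take $R=C_0+5$.

*(a) and (b).* The sum in $F_0$ has bounded terms, bounded partial derivatives, and a tridiagonal Hessian with bounded entries. This proves (a). Part (b) follows from (a) and $\nabla F(p_k)=-\alpha y_k$.

*(c).* Let $l$ be the first index with $z_l<2$. There are three cases.

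*Case 1: $x\notin\Omega_l$.* We have
$$\langle\nabla F_0,v_l\rangle=z_l-\varphi'(z_l)-\psi'(z_l)\varphi(z_{l+1}),$$
with the last term absent if $l=N$. Apart from derivatives of the $\chi_k$, the function $F_1$ contributes only when $x\in\Omega_{l+1}$. It then adds $4u z_{l+1}\psi'(z_l)$ for some $u\in[0,1]$. In that situation (6) gives
$$\varphi(z_{l+1})-4uz_{l+1}=\varphi((1-u)z_{l+1})\ge0.$$
Therefore $\langle\nabla F,v_l\rangle\le-2+C_0/R\le-1$.

*Case 2: $x\in\Omega_l$ and $\|x-p_l\|>R$.* For $i<l$, the $v_i$-component of $\nabla F_0$ is $z_i-\varphi'(z_i)$. Its $v_l$-component is $z_l-4$. In all remaining directions it agrees with $x$. By (6), $\|\nabla F\|\ge\|x-p_l\|-4-C_0\ge1$.

*Case 3: $x\in\Omega_l$ and $\|x-p_l\|\le R$.* Here $\chi_l=1$ and $\nabla\chi_l=0$. If $\zeta_l<2$, the choice of $\alpha$ gives
$$\langle\nabla F,y_l\rangle=\zeta_l-\psi'(\zeta_l)H_l-\alpha\iota'(\zeta_l)\le-2.$$
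If $\zeta_l\ge2$, the coefficient of $H_l$ vanishes along with its gradient, so $\langle\nabla F,v_l\rangle=z_l-4\le-3$.

*(d).* All terms with index above $k$ vanish near $x$. Terms with index below $k$ involve $z_i$, $i\ge k$, only through $\omega$, whose derivative is zero there. In the terms with index $k$, the only contribution is to $\partial_{z_k}F$, and it equals $-4\psi(z_{k-1})\chi_k\psi(\zeta_k)=0$.

*(e).* This follows from $\partial_{\zeta_k}F=-\chi_k[\psi'(\zeta_k)H_k+\alpha\iota'(\zeta_k)]$. ∎

Now set
$$\varepsilon=4S,\qquad h=C\varepsilon/L,\qquad N=\lfloor c\Delta L/\varepsilon^2\rfloor,\qquad f(x)=\varepsilon hF(x/h).\tag{7}$$
Choose the constants so that $f$ is $L/2$-smooth and $f(0)-\inf f\le\Delta/2$. Taking $c_0$ small makes $N$ larger than any required constant. Draw the frame uniformly at random.

**Lemma B.6** (every key must be learned). *Run any one-gradient method on (7). For large $d$, with probability at least $0.99$, at least one of the following holds.*

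*(A) $T^{-1}\sum_t\|\nabla f(W_{t-1})\|\ge\varepsilon$.*

*(B) There are disjoint sets of rounds $I_1,\dots,I_N$ such that, for every $k$,*
$$\sum_{t\in I_k}\chi_k(X_t/h)^2\ge\frac{c\sigma^2}{\varepsilon^2},\qquad\gamma_t\ge c\varepsilon\chi_k(W_{t-1}/h)^2\quad\text{for }t\in I_k.\tag{8}$$
*In particular, (B) implies $T\ge c\Delta L\sigma^2/S^4$.*

*Proof.* By Lemma B.5(a), a single iterate of norm above $Z=h(T+C\sqrt N)$ implies (A). We may therefore analyze the method that switches permanently to $W=U=0$ when it would first choose such an iterate. Its queried gradients are bounded independently of $d$.

Set $\theta=1/(100R^2)$ and $\tau=\min\{\theta,\,h^2/(4(Z+\rho)^2)\}$, and work on the event (3). Write $E_k$ and $P_{k,t}$ for the energy and projection belonging to the key $y_k$.

Suppose $E_k(t-1)<\theta$, and let $x$ be $X_t/h$ or $W_{t-1}/h$. The vector $x-p_k$ lies in the range of $P_{k,t}$. If $\chi_k(x)>0$, it follows that
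$$|\zeta_k|=|\langle P_{k,t}y_k,x-p_k\rangle|\le3\sqrt\theta\cdot2R<1.$$
So at both points, whether or not $\chi_k(x)>0$,
$$\chi_k\psi(\zeta_k)=0,\qquad\partial_{\zeta_k}F=-\alpha\chi_k.\tag{9}$$

*Suppose some key has $E_k(T)<\theta$.* We show by induction on $t$ that every $v_i$ with $i\ge k$ has zero energy. If this holds before round $t$, then (3) and the choice of $\tau$ give $|z_i|\le1/2$ for all $i\ge k$, at both $X_t/h$ and $W_{t-1}/h$. By (9) and Lemma B.5(d), round $t$ adds no energy to these directions. Thus $z_N\le1/2$ at every rescaled iterate, and Lemma B.5(c) gives (A).

*Suppose every key has $E_k(T)\ge\theta$.* Let
$$I_k=\{t:E_k(t-1)<\theta,\ \chi_k(X_t/h)>0\}.$$
These sets are disjoint because the station balls are. By (9),
$$\theta\le\frac{\alpha^2\varepsilon^2}{\sigma^2}\sum_{t\in I_k}\chi_k(X_t/h)^2,$$
which is the first part of (8).

For $t\in I_k$, put $g=\nabla f(W_{t-1})$. By (9),
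$$(I-P_{k,t})g=-\alpha\varepsilon\chi_k(W_{t-1}/h)(I-P_{k,t})y_k,$$
and $\|(I-P_{k,t})y_k\|^2\ge1-9\theta\ge1/2$. If $\chi_k(W_{t-1}/h)>0$, Lemma B.5(b) gives $\|g\|\le C\varepsilon$, and (2) gives the second part of (8). Otherwise that part is trivial. ∎

### B.5 Proof of Theorem 4.4(i)

Let $\beta=1/(2\sqrt T)$, and let $\vartheta$ be uniform on $[0,2\pi)$. Draw $\xi$ with density $(1+\beta\cos(\xi-\vartheta))/(2\pi)$, and set
$$\ell(W;\xi)=\frac{\sigma^2}L\sin(LW_{11}/\sigma+\xi),\qquad f(W)=\frac{\beta\sigma^2}{2L}\sin(LW_{11}/\sigma+\vartheta).$$
This is an instance, since $\beta\sigma^2/L\le\Delta$. Put $u_t=\cos(L(W_{t-1})_{11}/\sigma+\vartheta)$. Then
$$\gamma_t=\tfrac12\beta\sigma\big(|u_t|-u_t(U_t)_{11}\big),$$
and the expression in parentheses lies in $[0,2]$.

If the samples were uniform and independent of $\vartheta$, that expression would have mean $2/\pi$. The $\chi^2$-divergence of the $T$ actual samples from uniform samples is $(1+\beta^2/2)^T-1\le e^{1/8}-1$. Their total variation distance is therefore below $0.19$. Hence
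$$\mathbb E\gamma_t\ge\tfrac12\beta\sigma(2/\pi-0.38)\ge\frac\sigma{16\sqrt T}.$$
Average over $t$ and fix a suitable $\vartheta$. ∎

### B.6 Proof of Theorem 4.1(i)

By Markov's inequality, alternative (A) of Lemma B.6 has probability at most $1/4$. So (B) has probability at least $1/2$, which gives the bound on $T$.

The functions $\chi_k$ are $C$-Lipschitz, so
$$\chi_k(X_t/h)^2\le2\chi_k(W_{t-1}/h)^2+C\rho^2/h^2.$$
On (B), sum (8) over $k$ and use $TL^2\rho^2\le\sigma^2$:
$$\frac{cN\sigma^2}{\varepsilon^2}\le\frac C\varepsilon\sum_t\gamma_t+\frac{CT\rho^2}{h^2}\le\frac C\varepsilon\sum_t\gamma_t+\frac{C\sigma^2}{\varepsilon^2}.$$
Since $N$ is large, $\sum_t\gamma_t\ge cN\sigma^2/\varepsilon\ge c\Delta L\sigma^2/S^3$. Gaps are nonnegative, so taking expectations and fixing a frame gives the first term of the claimed bound.

The bound on $T$ and the standing bound on $S$ imply $T\ge\sigma^4/(\Delta L)^2$. Theorem 4.4(i) then supplies the second term. The larger of the two terms is at least half their sum. ∎

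### B.7 Proof of Theorem 4.2(i)

We add a weak random field to (7). A steady method must learn this field wherever it stands near a station, which limits how fast it can approach.

We may assume $T\le e^\Lambda$, since $T_\star\le e^\Lambda$. A steady method fails alternative (A) with probability at least $2/3$, so Lemma B.6 gives $T\ge c\Delta L\sigma^2/S^4$. This proves the claim when $G\ge c_1S/\Lambda^2$. From now on, let $G<c_1S/\Lambda^2$, where $c_1$ is a small constant.

**Step 1: the field.** Let $J_0$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $d^{-1}e^{-\|x-x'\|^2/2}$, independent of the frame.

For $j\le2$, consider the process $\sqrt d\,\nabla^jJ_0(x)[u,\dots,u]$ on $\|x\|\le Z$, $\|u\|=1$, where $Z\ge2$. Its variance is bounded, and its canonical metric is at most $C(\|x-x'\|+\|u-u'\|)$. Its covering numbers at scale $s\le1$ are therefore at most $(CZ/s)^{2d}$. Dudley's entropy bound gives
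$$\mathbb E\sup_{\|x\|\le Z}\|\nabla^jJ_0(x)\|_{\rm op}\le C\sqrt{\log Z},\qquad j=0,1,2.\tag{10}$$

For large constants $C_1,C_2$, define
$$a=C_1\sqrt{G\varepsilon},\qquad\lambda=C_2a\sqrt\Lambda/L,\qquad\bar\lambda=2\lambda\sqrt\Lambda,\qquad Z_0=h(D\sqrt N+5R).$$
Taking $c_1$ small ensures $a\le\sigma$ and $\rho\le\bar\lambda\le h/10$. Let
$$J(x)=a\lambda J_0(x/\lambda),\qquad\chi_0(x)=1-\Gamma(\|x\|^2/Z_0^2-1),\qquad\tilde f=f+\chi_0J.$$
We have $\log(Z_0/\lambda)\le C\Lambda$. By (10), with probability at least $0.99$, the value, gradient and Hessian of $\chi_0J$ are everywhere bounded by $Ca\lambda\sqrt\Lambda$, $Ca\sqrt\Lambda$ and $Ca\sqrt\Lambda/\lambda$, respectively. With our constants, this yields
$$|\chi_0J|\le\Delta/4,\qquad\|\nabla(\chi_0J)\|\le\varepsilon/2,\qquad\|\nabla^2(\chi_0J)\|_{\rm op}\le L/2.\tag{11}$$
On this event $\tilde f$ is an instance. Run the method on $\tilde f$.

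**Step 2: a small gap requires nearby samples.** Fix a round $t$, and condition on the frame, the seed and the earlier replies. Suppose $W=W_{t-1}$ lies in some $B(hp_k,4Rh)$. Then $\chi_0=1$ near $W$.

Each query is a function of the seed and earlier replies. The posterior of $J$ is therefore the Gaussian posterior obtained by treating $X_1,\dots,X_{t-1}$ and $W$ as fixed. For fixed $W$, the prior decomposes as
$$J(x)=\langle Y,x-W\rangle e^{-\|x-W\|^2/(2\lambda^2)}+J'(x),$$
where $Y=\nabla J(W)\sim\mathcal N(0,a^2I/d)$ is independent of $J'$. Reply $s$ depends on $Y$ through a term $B_sY$. Differentiating the first summand multiplied by $\chi_0$ shows that
$$\|B_s\|_{\rm op}^2\le Ce^{-\|X_s-W\|^2/(2\lambda^2)}.$$
Revealing $J'$ can only reduce the posterior covariance of $Y$. That covariance is therefore at least
$$\Big(\frac d{a^2}I+\frac d{\sigma^2}\sum_{s<t}B_s^\top B_s\Big)^{-1}.$$

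Let $n_0=c\sigma^2/a^2$. Suppose fewer than $n_0$ earlier queries lie within $\bar\lambda$ of $W$. Then
$$\sum_{s<t}\|B_s\|_{\rm op}^2\le Cn_0+CTe^{-2\Lambda}\le\sigma^2/a^2,$$
so the posterior covariance of $\nabla\tilde f(W)$ is at least $a^2I/(2d)$.

Shifting a centered Gaussian cannot increase its probability of lying in a centered ball. Hence the component of $\nabla\tilde f(W)$ orthogonal to $U_t$ has squared norm at least $a^2/4$, except with probability at most $\Pr(\chi^2_{d-1}<d/2)\le e^{-cd}$. On (11), Lemma B.5(b) gives $\|\nabla\tilde f(W)\|\le C\varepsilon$. Inequality (2) then gives $\gamma_t\ge ca^2/\varepsilon>G$, provided $C_1$ is large.

Take a union bound over $t$. For large $d$, with probability at least $0.98$, both (11) and the following statement hold.

> $(\ast)$ If $W_{t-1}\in B(hp_k,4Rh)$ and $\gamma_t\le G$, then at least $n_0$ earlier queries lie within $\bar\lambda$ of $W_{t-1}$.

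**Step 3: counting queries.** Treating $J$ as part of the seed turns the run on $\tilde f$ into a one-gradient run on $f$, so Lemma B.6 applies. With positive probability, its conclusion, (11), $(\ast)$ and the event in Definition 2.3 all hold. Fix such an outcome.

Alternative (A) would give $\mathcal S_T\ge\varepsilon/2>S$ for $\tilde f$. So (B) holds. For each $k$, some query has $\chi_k(X_t/h)>0$, and its iterate lies within $2Rh$ of $hp_k$.

Fix $k\ge2$. The ball $B(hp_k,4Rh)$ excludes $W_0$, so every iterate in it has gap at most $G$. By $(\ast)$ and $\rho\le\bar\lambda$, each such iterate has an earlier iterate within distance $2\bar\lambda$. Follow these predecessors backward from an iterate within $2Rh$ of $hp_k$. The round index decreases, so the sequence eventually leaves the ball.

Consider the levels $u_j=2Rh+6j\bar\lambda\le3Rh$, for $j\ge0$. For each $j$, the sequence contains an iterate whose distance from $hp_k$ lies in $[u_j,u_j+2\bar\lambda]$. By $(\ast)$, at least $n_0$ queries have distance from $hp_k$ in $[u_j-\bar\lambda,u_j+3\bar\lambda]$. These shells are disjoint over all $j$ and $k$. Therefore
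$$T\ge(N-1)\,n_0\,\frac{Rh}{6\bar\lambda}\ge c\,\frac{\Delta L}{\varepsilon^2}\cdot\frac{\sigma^2}{a^2}\cdot\frac\varepsilon{a\Lambda}\ge\frac{cT_\star}\Lambda.\qquad\blacksquare$$

### B.8 Proof of Corollary 4.5

Take $S$ to be a sufficiently large constant times $T^{-1/4}$. For large $T$, the radius $\rho=T^{-3/4}$ meets the conditions of Theorems 4.1 and 4.4. Multiplying their bounds by $\rho$ gives the last two rows.

Theorems 4.1 and 4.2 of [1] state that MuSAM and MoMuSAM have $\mathbb E\mathcal S_T=O(T^{-1/4})$ under the given schedule, with constants independent of $m$. Since $\mathcal G_T\le2\mathcal S_T$, both have average gap $O(T^{-1})$. Our Theorem 4.1(i) gives the matching lower bound for MoMuSAM.

For MuSAM, take
$$\ell(W;\xi)=\tfrac\Delta2\sin(W_{11}/T^{1/4})+\xi W_{11},$$
with $\xi=\pm\sigma$ equally likely. For large $T$ this is an instance with $\|\nabla f\|<\sigma$. The direction $U_t$ is then determined by the sign of $\xi_t$, so it has conditional mean zero. All iterates satisfy $|W_{11}|\le T\eta=T^{1/4}$. Hence
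$$\mathbb E\mathcal E_t=\rho\,\mathbb E\|\nabla f(W_{t-1})\|\ge\frac{\Delta\cos1}{2T}.\qquad\blacksquare$$
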